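\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\one}{\mathbf 1}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator*{\avg}{avg}

\title{Safe Reinforcement Learning with Ill-Posed Sensors:\\ Undercompleteness without a Bounded Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies safe reinforcement learning (RL) in partially observable systems whose states, observations and actions may all be continuous. Existing polynomial sample bounds for undercomplete systems need the observation operator to have a bounded inverse. This excludes a continuous state read through Gaussian noise. We show that injectivity is enough when the laws of the next state lie in a compact set. With finitely many actions, or smooth dependence on the action, $C_\eta(H^2/\epsilon)^{2+p+\eta}\log(1/\delta)$ episodes of length $H$ yield an $\epsilon$-optimal policy that meets the safety constraints up to $\epsilon$, for every $\eta>0$. The number $p$ reflects only the smoothness of the observation densities. For Gaussian sensors this gives the rate $\epsilon^{-2-\eta}$, even for dynamics that are merely measurable in the state. The exponent $2+p$ is optimal, and $\eta$ cannot be replaced by logarithmic factors. For sensors that are not injective, we give a necessary and sufficient condition for polynomial sample complexity. The results concern samples, not running time.
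\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent improves its decisions by interacting with an unknown system. In safety-critical control it must also keep several risks within given budgets, and it usually sees the system only through noisy sensors. Without further structure, such problems need a number of episodes exponential in the horizon \cite{kal}.

The standard remedy is \emph{undercompleteness}: different laws of the state should produce different laws of the observation. Known guarantees use a quantitative form of this condition and grow with the norm of the inverse observation operator. Consider, however, the basic model of nonlinear control,
\[
s_h=F_h(s_{h-1},a_h)+\text{process noise},\qquad z_h=s_h+\text{Gaussian noise}. \tag{1}
\]
Its sensor is injective, but the inverse is unbounded. A latent density of finite smoothness can be recovered only at a logarithmic rate \cite{fan}, and discretizing the state at scale $\epsilon$ gives an inverse exponentially large in $1/\epsilon$. For tabular models, polynomial dependence on the norm of the inverse is unavoidable \cite{liu22}. These facts suggest that (1) is very hard to learn.

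Cheng, Chen, Varga and Hu \cite{cheng} proposed to treat safe RL in continuous undercomplete systems with predictive state representations (PSRs) in a tensor reproducing kernel Hilbert space (RKHS). Their bounds involve the feature dimensions and the smallest eigenvalue of a covariance operator, so the infinite-dimensional problem remains:
\begin{center}
\textit{Is safe RL sample efficient when the sensor is injective but has no bounded inverse?}
\end{center}
\begin{center}
\textit{It is, for compact families of transition laws, and ill-posedness does not even change the exponent.}
\end{center}
The reason is that the sensor only has to be inverted at a \emph{fixed} resolution. An error that is invisible at that resolution either becomes visible after the next transition or shrinks by a constant factor $\rho$. Tests of length $W\approx\log(1/\epsilon)/\log(1/\rho)$ therefore determine the whole future up to $\epsilon$. Exploring and estimating them costs an extra factor $C^W$, which is at most $\epsilon^{-\eta}$ once $\rho$ is a small enough constant.

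\textbf{Related work.} PSRs were introduced in \cite{lss} and embedded in RKHSs in \cite{bgg}. Polynomial sample bounds were proved for undercomplete partially observable Markov decision processes (POMDPs) by Jin et al.\ \cite{jin}. They were extended to multi-step revealing POMDPs \cite{liu22} and to regular, stable or well-conditioned PSRs \cite{zhan,cbm,omle,huang}. Golowich, Moitra and Rohatgi \cite{gmr} obtained quasi-polynomial running time. Large or continuous spaces are treated through linear, low-rank or kernel structure in \cite{uehara,cai,guo}. The guarantees in this line depend on a bound for a one-step or multi-step inverse, or on a stability constant in the same role. None is available for (1).

Finite-window methods rely on filter stability \cite{ky,jk}, so their exponents depend on the forgetting rate. Finite-time guarantees for constrained POMDPs appear in \cite{zac}. Ill-posed operators have been studied in offline policy evaluation, where the degree of ill-posedness enters the rate \cite{miao}. We know of no earlier bound that is polynomial in the horizon and nearly parametric in the accuracy for an ill-posed sensor.

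Several of our tools are classical. Lemma 3 iterates an inequality of Ehrling and Doeblin--Fortet type \cite{ehr,df}. Lemma 2 is Smolyak's construction \cite{smo}. The splitting of the dynamics by a projection follows Zwanzig \cite{zw}, and estimation by robust pairwise tests follows Birg\'e \cite{birge}. Exploration by appended action sequences comes from \cite{liu22}, and Lemma 4 is a variant of the eluder argument in \cite{cbm}.

The contributions are:
\begin{itemize}
\item a sample bound for safe RL against all history-dependent policies, with an exponent that does not depend on the horizon or on the conditioning of the sensor (Theorem 2);
\item the rate $\epsilon^{-2-\eta}$ for (1), with no mixing assumption and no regularity of $F_h$ in the state (Corollary 1);
\item an exact criterion for polynomial learnability that also covers non-injective sensors (Theorem 3);
\item lower bounds showing that the exponent is optimal and that a subpolynomial loss is necessary (Theorem 4).
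\end{itemize}

\section{Preliminaries}
This section defines the systems, their forward operators and the safe learning problem.

\subsection{Notation}
All spaces are standard Borel, and $[n]=\{1,\dots,n\}$. Signed measures act as row vectors, $\delta_s$ is a point mass, and $\one$ is the constant function. We write $\|v\|$ for the total variation norm, normalized so that probability measures have norm one. For a kernel $A$,
\[
\|A\|=\sup_s\|\delta_sA\|=\sup_{s,\,|\phi|\le1}|\delta_sA\phi| .
\]
Constants $C$ may depend on the model class and on the parameters $\eta,\rho$ introduced below. They never depend on $H$, $\epsilon$ or $\delta$. Throughout, $\epsilon,\delta\in(0,1/2]$.

\subsection{Partially Observable Dynamics and PSRs}
An episode starts from a fixed state $s_0\in\mathcal S$. At step $h\in[H]$ the agent chooses $a_h\in\mathcal A$. The system independently draws a feedback symbol $y_h\sim\mathbb F_h(\cdot\mid s_{h-1},a_h)$ and a state $s_h\sim\mathbb T_h(\cdot\mid s_{h-1},a_h)$. It then draws a reading $z_h\in\mathcal Z$ with density $\mathbb O_h(\cdot\mid s_h)$ relative to a known probability measure $m$. The agent sees $o_h=(y_h,z_h)$.

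The feedback takes values in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$ and carries rewards and risk flags. Integrals $do$ are taken against the product of the uniform law on $\mathcal Y$ and $m$. The kernels $\mathbb F_h,\mathbb T_h,\mathbb O_h$ are all unknown.

\medskip\noindent\textbf{Assumption 1. (Compactness)} Every law $\mathbb T_h(\cdot\mid s,a)$ lies in a known convex set $\mathcal K$ that is compact in total variation. Every sensor lies in a known family $(\mathbb O_\theta)_{\theta\in\Theta}$, where $\Theta$ is a compact metric space and $\theta\mapsto\mathbb O_\theta(\cdot\mid s)\in L^1(m)$ is continuous for each $s$. The measures $\mathbb O_\theta(z\mid s)\kappa(ds)$, over all $\theta$, $z$ and $\kappa\in\mathcal K$, form a totally bounded set.

\medskip
For example, $\mathcal K$ may consist of the densities in a ball of an RKHS with a continuous kernel on a cube. It may also consist of the mixtures of bounded translates of one density. No continuity of $\mathbb T_h$ or $\mathbb F_h$ in the current state is required.

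\medskip\noindent\textbf{Definition. (Hidden distance)} Let $\kappa\mathbb O_\theta$ be the law of the reading when the state has law $\kappa$. Put
\[
\rho_*=\max\{\tfrac12\|\kappa-\kappa'\|:\ \kappa,\kappa'\in\mathcal K,\ \theta\in\Theta,\ \kappa\mathbb O_\theta=\kappa'\mathbb O_\theta\}\in[0,1].
\]
The class is \emph{undercomplete} if every sensor is injective on $\mathcal K$, that is, if $\rho_*=0$.

\medskip\noindent\textbf{Forward operators.} For $o=(y,z)$ define
\[
\big(vM_h(a,o)\big)(ds')=|\mathcal Y|\int v(ds)\,\mathbb F_h(y\mid s,a)\,\mathbb T_h(ds'\mid s,a)\,\mathbb O_h(z\mid s').
\]
Then
\[
\int\|vM_h(a,o)\|\,do\le\|v\|,\qquad \int vM_h(a,o)\one\,do=v\one. \tag{2}
\]
We identify a model with its operators $M$ and write $M_{i:j}=M_i(a_i,o_i)\cdots M_j(a_j,o_j)$. The unnormalized state after a history is $v_h=v_0M_{1:h}$, and its prediction for a test of length $W$ is $v_hM_{h+1:h+W}\one$. Under a deterministic policy $\pi$, the observations have density $P_M^\pi(o_{1:h})=v_h\one$. Randomized policies are mixtures of deterministic ones. We compare models by
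\[
d(M,M')=\sup_\pi\|P^\pi_M-P^\pi_{M'}\|,
\]
where the norm is the $L^1$ norm over whole episodes.

\subsection{Safe Reinforcement Learning}
Let $V^\pi,C^\pi_1,\dots,C^\pi_N$ be the expectations under $\pi$ of given functions of $(a_{1:H},o_{1:H})$ with values in $[0,1]$. Since $\mathbb F_h$ is unknown, these include the average of an unknown latent reward, the probability of entering an unknown unsafe set, and the probability of reaching a goal safely. Let $\mathcal P$ be any given set of policies, such as all policies or all those that ignore the feedback. Assume that
\[
V^*=\sup\{V^\pi:\ \pi\in\mathcal P,\ C_i^\pi\le\bar C_i\text{ for all }i\}
\]
has a nonempty feasible set. The learner must return $\hat\pi\in\mathcal P$ such that
\[
\Pr\big(V^{\hat\pi}\ge V^*-\epsilon\ \text{ and }\ C_i^{\hat\pi}\le\bar C_i+\epsilon\text{ for all }i\big)\ge1-\delta. \tag{3}
\]
Risks are measured from the start of the episode. The formulation in \cite{cheng} also asks for a guarantee conditional on every history. We do not claim this, since very rare histories never appear in the data.

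\section{PSRs in Tensor RKHS}
This section states the smoothness assumption and gives two ways to approximate the forward operators.

\subsection{Smoothness in Observations and Actions}
We use kernels only through their interpolation properties.

\medskip\noindent\textbf{Definition. (Exponent of a function class)} A class of real functions on a set $\mathcal X$ has \emph{exponent} $p\ge0$ if, for some $B\ge1$, its members are bounded by $B$ and the following holds. For each integer $l\ge0$ there is a rule $I_lf(x)=\sum_{x'\in X_l}c_l(x,x')f(x')$ with
\[
|X_l|\le B2^{pl},\qquad \sum_{x'}|c_l(x,x')|\le B,\qquad |f(x)-I_lf(x)|\le B2^{-l}
\]
for all $x$ and all $f$ in the class.

\medskip
Bounded classes on a finite set have exponent $0$. Piecewise polynomial interpolation shows that a $\nu$-H\"older ball on a $d$-dimensional cube has exponent $d/\nu$. This covers balls of Mat\'ern RKHSs. A ball of a Gaussian RKHS on a cube has every positive exponent.

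\medskip\noindent\textbf{Assumption 2. (Smoothness)} (i) The functions $z\mapsto\int\phi(s)\mathbb O_\theta(z\mid s)\kappa(ds)$, with $|\phi|\le1$, $\theta\in\Theta$ and $\kappa\in\mathcal K$, form a class of exponent $p$. (ii) The functions $a\mapsto\delta_sM_h(a,o)\phi$, with $|\phi|\le1$, lie in a known class of exponent $q$.

\medskip
For finite $\mathcal A$, part (ii) is no restriction and $q=0$. From now on, a \emph{model} is any system satisfying Assumptions 1 and 2 with the given classes.

After enlarging $B$, we have $\|M_h(a,o)\|\le B$. The rules interpolate $M_h$ in operator norm with exponent $q$ in the variable $a$. Their products interpolate it with exponent $p+q$ in the variable $(a,o)$.

\subsection{Projection and Sparse Tensor Grids}
\textbf{Lemma 1. (Coarse projection)} There is a probability measure $\lambda$ on $\mathcal S$ with the following property. For every $\vartheta>0$ there is a finite partition $S_1,\dots,S_r$ such that the Markov kernel
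\[
v\Pi=\sum_{i=1}^rv(S_i)\lambda_i,\qquad\lambda_i=\lambda(\cdot\mid S_i),
\]
satisfies $\|M_h(a,o)(I-\Pi)\|\le\vartheta$ for all models and all $h,a,o$.

\medskip\noindent\textit{Proof.} Let $\mathcal C$ be the totally bounded set in Assumption 1. Choose $\lambda$ to dominate a countable dense subset of $\mathcal C$, and hence all of $\mathcal C$. Simple functions are dense in $L^1(\lambda)$. So for a fine enough partition into sets of positive measure, each member of $\mathcal C$ is within $\vartheta/(2|\mathcal Y|)$ of a measure fixed by $\Pi$. Finally, $\|I-\Pi\|\le2$, and $\delta_sM_h(a,o)$ is a member of $\mathcal C$ multiplied by a number in $[0,|\mathcal Y|]$. \hfill$\square$

\medskip\noindent\textbf{Conventions.} Note that $\Pi^2=\Pi$, $\Pi\one=\one$ and $\lambda\Pi=\lambda$. Since $s_0$ is fixed, we may let $M_1$ ignore the initial state and take $v_0=\lambda$. For $h\notin[H]$ we add dummy steps $vM_h=(v\one)\lambda$. Densities do not depend on dummy coordinates, so windows may extend beyond either end of an episode. All the sets of measures over which we integrate are separable. Thus continuous seminorms of $v_h$ are measurable, and mixtures of members of $\mathcal K$ belong to $\mathcal K$.

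\medskip\noindent\textbf{Lemma 2. (Sparse grids)} For each $\eta\in(0,1]$ there is $C_0\ge2B$ such that the following holds for all $n\ge1$ and $\zeta\in(0,1)$.
\begin{itemize}
\item[(i)] There are a finite set $\mathcal U\subset\mathcal A^n$ and weights $c(\mathbf a,u)$, with $|\mathcal U|\max(1,\sup|c|)\le C_0^n\zeta^{-q-\eta}$, such that for all models and all $h,\mathbf a,\mathbf o$,
\[
\Big\|M_{h+1:h+n}(\mathbf a,\mathbf o)-\sum_{u\in\mathcal U}c(\mathbf a,u)M_{h+1:h+n}(u,\mathbf o)\Big\|\le\zeta .
\]
\item[(ii)] For steps in $[H]$, the same holds with nodes in $(\mathcal A\times\mathcal Y\times\mathcal Z)^n$ and with $p+q$ in place of $q$. Here any of the factors $M_j$ may be replaced by $M_j(I-\Pi)$, for any Markov kernel $\Pi$.
\end{itemize}
The proof is in Appendix B. From now on we fix $\eta\in(0,1]$, then $C_0$, and then $\Pi$ and $r$ from Lemma 1 with
\[
\vartheta=C_0^{-(q+4)/\eta}. \tag{4}
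\]
In particular, $r$ is a constant that does not grow as the accuracy improves.

\section{Forward Operators and Function Approximation}
This section answers three questions.

\textbf{(a)} How long must a test be to determine the whole future?

\textbf{(b)} How many parameters describe the law of the observations?

\textbf{(c)} How do errors on short tests accumulate over an episode?

\subsection{Short Tests Determine the Future}
\textbf{Lemma 3. (Invisible errors contract)} Let $\rho_*<\rho<1$. There is $\Lambda\ge1$ such that, for every model, every $0\le h\le H$, every $W\ge0$ and every signed measure $\mu$,
\[
\int|\mu M_{h+1:H}\one|\le\Lambda\int|\mu M_{h+1:h+W}\one|+\rho^W\|\mu\|. \tag{5}
\]
The integrals are over the observations, with actions chosen by the same deterministic policy on both sides.

\medskip\noindent\textit{Proof.} The function $\|(\kappa-\kappa')\mathbb O_\theta\|$ is continuous on $\mathcal K^2\times\Theta$. It is positive on the compact subset where $\|\kappa-\kappa'\|\ge2\rho$. Hence, for some $\Lambda_0$,
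\[
\|\kappa-\kappa'\|\le2\rho+\Lambda_0\|(\kappa-\kappa')\mathbb O_\theta\|\qquad\text{for all }\kappa,\kappa',\theta.
\]
Let $\mathbb T$ be a kernel with values in $\mathcal K$. The Jordan decomposition gives $\mu\mathbb T=b\kappa-b'\kappa'$ with $b,b'\ge0$, $b+b'=\|\mu\|$ and $\kappa,\kappa'\in\mathcal K$. By symmetry assume $b\ge b'$, and write
\[
\mu\mathbb T=b'(\kappa-\kappa')+(b-b')\kappa .
\]
Put $x=\|\mu\mathbb T\mathbb O_\theta\|$. Comparing total masses gives $b-b'\le x$, and so $b'\|(\kappa-\kappa')\mathbb O_\theta\|\le2x$. Therefore $\|\mu\mathbb T\|\le\rho\|\mu\|+(2\Lambda_0+1)x$. Apply this to each measure $\mathbb F_j(y\mid s,a)\mu(ds)$ and sum over $y$:
\[
\int\|\mu M_j(a,o)\|\,do\le\rho\|\mu\|+(2\Lambda_0+1)\int|\mu M_j(a,o)\one|\,do. \tag{6}
\]
Let $A_k=\int\|\mu M_{h+1:h+k}\|$ and $Y_k=\int|\mu M_{h+1:h+k}\one|$. By (2), $Y_k$ is nondecreasing, $A_k$ is nonincreasing, and $Y_k\le A_k$. If $W\ge H-h$, then (5) is immediate. Otherwise (6) gives $A_k\le\rho A_{k-1}+(2\Lambda_0+1)Y_W$ for $k\le W$. Iterate and use $Y_{H-h}\le A_W$. This proves (5) with $\Lambda=(2\Lambda_0+1)/(1-\rho)$. \hfill$\square$

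\medskip\noindent\textbf{Remark.} By duality, (5) provides approximate versions of the value and risk link functions of \cite{uehara,cheng}. Their size stays bounded by $\Lambda$ as the accuracy improves, and only their window grows. A one-step link function would in general have to grow in size instead.

\subsection{Function Approximation}
The transition kernels need not form a totally bounded class. The observable laws nevertheless have small nets.

\medskip\noindent\textbf{Proposition 1. (A small net of models)} For each $\zeta\in(0,1/2]$ there is a set $\mathcal N$ of models with
\[
\log|\mathcal N|\le CH(H/\zeta)^{p+q+3\eta}
\]
such that every model $M$ has a representative $M^\circ\in\mathcal N$ with
\[
\int|P^\pi_M-P^\pi_{M^\circ}|(o_{1:n})\,do_{1:k}\le B^{n-k}\zeta \tag{7}
\]
for all deterministic $\pi$, all $0\le k\le n\le H$ and all $o_{k+1:n}$.

\medskip\noindent\textit{Proof.} For $0\le i<j\le H$ let
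\[
\Gamma_{i,j}=\Pi M_{i+1}(I-\Pi)M_{i+2}\cdots(I-\Pi)M_j\Pi .
\]
Inserting $I=\Pi^2+(I-\Pi)$ between consecutive factors gives
\[
\Pi M_{i+1:j}\Pi=\sum_{i=t_0<t_1<\dots<t_l=j}\Gamma_{t_0,t_1}\cdots\Gamma_{t_{l-1},t_l}.
\]
Let $M'$ be a second model, with operators $\Gamma'_{i,j}$. Telescope the difference of each pair of products, and then sum over the indices before and after the factor that changes. Since $\lambda\Pi=\lambda$ and $\Pi\one=\one$,
\[
(P_M^\pi-P_{M'}^\pi)(o_{1:n})=\sum_{0\le i<j\le n}v_i(\Gamma_{i,j}-\Gamma'_{i,j})M'_{j+1:n}\one, \tag{8}
\]
where $v_i=\lambda M_{1:i}$.

The operator $\Gamma_{i,j}$ is determined by its $r^2$ entries $(\lambda_l\Gamma_{i,j})(S_{l'})$. These are functions of $j-i$ action-observation pairs, bounded by $B\vartheta^{j-i-1}$. Let $e_{i,j}$ be the largest uniform distance between corresponding entries of $\Gamma_{i,j}$ and $\Gamma'_{i,j}$. The $(i,j)$ term of (8) is at most
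\[
e_{i,j}\sum_{l=1}^r(v_i\one)(\lambda_lM'_{j+1:n}\one)
\]
in absolute value. Each product in this sum is the density of a process that runs $M$ for $i$ steps, draws observations from the reference measure until step $j$, and restarts $M'$ from $\lambda_l$. Its one-step conditional densities are at most $B$. Hence
\[
\int|P_M^\pi-P_{M'}^\pi|\,do_{1:k}\le B^{n-k}r\sum_{i<j}e_{i,j}. \tag{9}
\]

Put $J=\lceil\eta\log(H/\zeta)/\log C_0\rceil$. By (4), $\vartheta\le1/2$ and $\vartheta^J\le\zeta/H$. The pairs with $j-i>J$ therefore contribute at most $4B\zeta$ to the sum in (9), for any two models.

For the other pairs use Lemma 2(ii) with accuracy $\zeta'=\zeta/(HJ)$, and let $Q=C_0^J(\zeta')^{-p-q-\eta}$. Record each entry at its at most $Q$ nodes, to precision $\zeta'/Q$. Two models with the same record have $e_{i,j}\le3\zeta'$ whenever $j-i\le J$. For such models (9) is at most $B^{n-k}r(3+4B)\zeta$. The logarithm of the number of records is at most
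\[
HJr^2Q\log(2+2BQ/\zeta')\le CH(H/\zeta)^{p+q+3\eta}.
\]
Keep one model for each record that occurs, and rescale $\zeta$ by the constant $r(3+4B)$. \hfill$\square$

\subsection{Bellman Loss}
Fix $\rho$ and $\Lambda$ as in Lemma 3, a window length $W\ge1$, the true model $M$ and a candidate $M'$. For a deterministic policy $\sigma$ that starts after step $h$, let
\[
\Delta^{\sigma,k}_h(v,\mu)=\int|vM_{h+1:h+k}\one-\mu M'_{h+1:h+k}\one|,\qquad \Delta_h=\sup_\sigma\Delta_h^{\sigma,W}.
\]
By (2), $\Delta_h^{\sigma,k}$ is nondecreasing in $k$. The \emph{Bellman loss} of $M'$ at $v$ is
\[
\BL_h(v)=\inf_\mu\big\{\Lambda\Delta_h(v,\mu)+\rho^{W-1}\|\mu\|\big\},
\]
where $\mu$ ranges over signed measures. It is a seminorm, and $\BL_h(v)\le\Lambda\|v\|$. The infimum allows the two models to encode fine-scale information differently.

\medskip\noindent\textbf{Proposition 2. (Errors add up)} For every deterministic policy $\pi$, with $v_h=\lambda M_{1:h}$,
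\[
\|P^\pi_M-P^\pi_{M'}\|\le\Lambda\Delta_0(\lambda,\lambda)+\rho^{W-1}+2\sum_{h=0}^{H-1}\int\BL_h(v_h)\,do_{1:h}.
\]
\textit{Proof.} Write $\gamma=\rho^{W-1}$. Given $o_{1:h}$, let $\sigma$ be the continuation of $\pi$, and put $R_h=\sum_{j=h}^{H-1}\int\BL_j(v_j)\,do_{h+1:j}$. We prove by backward induction that, for all $\mu$,
\[
\Delta_h^{\sigma,H-h}(v_h,\mu)\le\Lambda\Delta_h^{\sigma,W-1}(v_h,\mu)+\gamma\|\mu\|+2R_h. \tag{10}
\]
For $h=H$ this follows from monotonicity in $k$. For $h<H$ take any $\mu'$. Apply (10) at step $h+1$ to $\mu'M'_{h+1}$ and integrate over $o_{h+1}$:
\[
\Delta_h^{\sigma,H-h}(v_h,\mu')\le\Lambda\Delta_h(v_h,\mu')+\gamma\|\mu'\|+2\int R_{h+1}\,do_{h+1}.
\]
Lemma 3 for the model $M'$ and the triangle inequality give
\[
\Delta_h^{\sigma,H-h}(0,\mu-\mu')\le\Lambda\Delta_h^{\sigma,W-1}(v_h,\mu)+\Lambda\Delta_h(v_h,\mu')+\gamma\|\mu\|+\gamma\|\mu'\|.
\]
Add the two bounds and take the infimum over $\mu'$. This proves (10). The case $h=0$, $\mu=\lambda$ gives the proposition. \hfill$\square$

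\section{Main Algorithm and Theorems}
We first describe the estimator, then give its sample complexity and the lower bounds, and finally construct the safe policy.

\subsection{Estimation of the Model}
Assume $\rho_*<1$ and fix $\rho\in(\rho_*,1)$. Given $\zeta_1\le1/(2H)$, set
\[
W_1=\Big\lceil\frac{\eta\log(1/\zeta_1)}{\log C_0}\Big\rceil,\qquad \zeta_2=\zeta_1^{1+q+4\eta},\qquad W_2=1+\Big\lceil\frac{\log(1/\zeta_2)}{\log(1/\rho)}\Big\rceil,
\]
\[
Q_i=C_0^{W_i}\zeta_i^{-q-\eta}\quad(i=1,2),\qquad \zeta_3=\zeta_2/Q_2,\qquad G=B^{W_1+W_2}.
\]
Let $\mathcal U_i\subset\mathcal A^{W_i}$ be the grid of Lemma 2(i) with accuracy $\zeta_i$. Let $\mathcal N$ be the net of Proposition 1 with accuracy $\zeta_3/G$. Put
\[
\mathcal E=\{0,\dots,H-1\}\times\mathcal U_1\times\mathcal U_2,\qquad T=\big\lceil G^2\zeta_3^{-2}\log(4|\mathcal N||\mathcal E|)\big\rceil .
\]

\textbf{Experiments.} Given a deterministic policy $\pi$, the experiment $e=(h,u,u')\in\mathcal E$ follows $\pi$ through step $h-W_1$, then plays $u$, and then plays $u'$. Let $x,w,w'$ be the observations in these three segments, and let $P^{\pi,e}_M(x,w,w')$ be their density.

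\textbf{Scores.} For two models $M',M''$ define
\[
\omega(w,w')=\int|P_{M'}^{\pi,e}-P_{M''}^{\pi,e}|\,dx,\qquad D^{\pi,e}(M',M'')=\int\omega^2\,dw\,dw',
\]
and let $f=\omega\cdot\operatorname{sign}(P_{M'}^{\pi,e}-P_{M''}^{\pi,e})$. One run of the experiment gives the score
\[
Z^e(M',M'')=f(x,w,w')-\tfrac12(\mathbb E_{M'}f+\mathbb E_{M''}f),
\]
which is antisymmetric in the two models. We write $Z^e_j$ for the score in round $j$.

\textbf{Rounds.} For $t=1,\dots,T$:
\begin{itemize}
\item Let $\mathcal V_t$ be the set of $M'\in\mathcal N$ with $\sum_{j<t}Z_j^e(M',M'')\ge-10T\zeta_3^2$ for all $M''\in\mathcal N$ and $e\in\mathcal E$.
\item If no two members of $\mathcal V_t$ are at distance $d>\epsilon$, stop and return a member.
\item Otherwise choose a deterministic $\pi_t$ under which two members differ by more than $\epsilon$. Run every experiment once with $\pi_t$.
\end{itemize}
If $\mathcal V_t$ is empty or the rounds run out, return an arbitrary model.

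\subsection{Error Bound and Sample Complexity}
Theorems 1, 3 and 4 and Corollary 1 are proved in Appendix A.

\medskip\noindent\textbf{Theorem 1. (Error bound of the estimated model)} There is a constant $C_1$ such that, with $\zeta_1=\epsilon/(C_1H)$, the algorithm returns a model $\hat M$ with $d(M,\hat M)\le2\epsilon$ with probability at least $3/4$.

\medskip\noindent\textbf{Theorem 2. (Safe RL without a bounded inverse)} Suppose that Assumptions 1 and 2 hold and that the class is undercomplete. For every $\eta>0$ there are a constant $C_\eta$ and a learner that achieves (3) with at most
\[
C_\eta\,(H^2/\epsilon)^{\alpha+\eta}\log(1/\delta)\quad\text{episodes},\qquad \alpha=(1+q)^2(3+p+q)-1 .
\]
In particular one may take $\alpha=2+p$ if $\mathcal A$ is finite, or if Assumption 2(ii) holds for every $q>0$. If only $\rho_*<1$ is assumed, the bound holds with some finite exponent depending on the class.

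\medskip\noindent\textit{Proof.} One run uses at most $THQ_1Q_2$ episodes. By Proposition 1, this is at most
\[
C\,Q_1Q_2\,(HG/\zeta_3)^{2+p+q+3\eta}. \tag{11}
\]
Put $\chi=\log C_0/\log(1/\rho)$. The choice of the windows gives
\[
Q_1\le C\zeta_1^{-q-2\eta},\qquad Q_2\le C\zeta_2^{-q-\eta-\chi},\qquad G\le C\zeta_1^{-\eta}\zeta_2^{-\chi}. \tag{12}
\]
So (11) is at most $CH^{2+p+q+3\eta}\zeta_1^{-\alpha(\eta,\chi)}$, where $\alpha(\eta,\chi)$ is a polynomial with
\[
\alpha(0,0)=q+q(1+q)+(1+q)^2(2+p+q)=\alpha\ge2+p+q .
\]
This is a polynomial bound whenever $\rho_*<1$. If $\rho_*=0$, first choose $\eta$ small, which fixes $C_0$. Then choose $\rho$ so small that $\chi\le\eta$. The exponent comes arbitrarily close to $\alpha$.

To raise the confidence, make $O(\log(1/\delta))$ independent runs. With probability $1-\delta$, more than half of the outputs are within $2\epsilon$ of $M$. Return an output that is within $4\epsilon$ of more than half of the outputs. It is within $6\epsilon$ of $M$. After rescaling $\epsilon$, Section 5.3 turns this model into a policy satisfying (3). \hfill$\square$

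\medskip\noindent\textbf{Corollary 1. (Nonlinear control with Gaussian sensor noise)} Consider (1) in $\mathbb R^d$. Let the $F_h$ be unknown measurable maps into a fixed ball. Let the process noise have a known density with all moments finite. Let the sensor noise have covariance $\theta_hI$, with unknown $\theta_h$ in a known compact subset of $(0,\infty)$. Suppose that one of the following holds:
\begin{itemize}
\item $\mathcal A$ is finite;
\item $\mathcal A$ is a cube, the process noise is Gaussian, and the action derivatives of $F_h$ and $\mathbb F_h$ of each order are bounded by known constants.
\end{itemize}
Then $C_\eta(H^2/\epsilon)^{2+\eta}\log(1/\delta)$ episodes suffice for (3), for every $\eta>0$.

\medskip
The second case includes control-affine dynamics with arbitrary bounded measurable coefficients.

\medskip\noindent\textbf{Theorem 3. (Exact criterion for polynomial sample complexity)} Suppose that Assumptions 1 and 2 hold and $2\le|\mathcal A|<\infty$. Then (3) can be achieved for all objectives with $\mathrm{poly}(H,1/\epsilon,\log(1/\delta))$ episodes if and only if $\rho_*<1$. If $\rho_*=1$, then $\frac34|\mathcal A|^{H-2}-2$ episodes are necessary for $\epsilon=1/2$ and $\delta=1/4$, even without constraints.

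\medskip
Thus the only obstruction is a pair of mutually singular laws in $\mathcal K$ that some sensor cannot tell apart. The condition $\rho_*<1$ resembles detectability in linear control, and it covers both injective sensors and uniformly mixing transitions.

\medskip\noindent\textbf{Theorem 4. (Optimality of the rate)} Let $\delta=1/4$ and $|\mathcal A|=2$, with no constraints. Below, $c>0$ is a constant.
\begin{itemize}
\item[(i)] For every $p>0$, some undercomplete class satisfying Assumptions 1 and 2 requires $c\,\epsilon^{-2-p}$ episodes for $H=2$ and all small $\epsilon$.
\item[(ii)] Let the state space be a circle, the sensor noise a wrapped standard Gaussian, and $\mathcal K$ the set of $1$-Lipschitz densities. For large $H$ and $\epsilon=(2H)^{1-H}/16$, at least $c\,2^H\epsilon^{-2}$ episodes are necessary. Hence no bound of the form $\epsilon^{-2}\,\mathrm{poly}(H,\log(1/\epsilon))$ holds, although Theorem 2 gives the exponent $2+\eta$ for this class.
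\end{itemize}

\subsection{Details of the Safe Policy}
Suppose $d(M,\hat M)\le\epsilon/2$. Then the value $\hat V^\pi$ and the risks $\hat C^\pi_i$ computed in $\hat M$ are within $\epsilon/4$ of the true ones, for every policy. Choose $\hat\pi\in\mathcal P$ that maximizes $\hat V^\pi$ up to $\epsilon/2$, subject to $\hat C_i^\pi\le\bar C_i+\epsilon/4$. Every truly feasible policy is a candidate. Therefore $V^{\hat\pi}\ge V^*-\epsilon$ and $C^{\hat\pi}_i\le\bar C_i+\epsilon/2$.

Suppose also that a baseline $\pi_0$ with $C_i^{\pi_0}\le\bar C_i-\tau$ is known, where $0<\tau\le1$. The usual mixing argument then applies. In each episode, run the next experiment with probability $\tau$ and the baseline otherwise. Every training episode satisfies the constraints in expectation, and the expected number of episodes grows by a factor $1/\tau$. Mixing $\hat\pi$ with the baseline, which receives weight $\epsilon/(\epsilon+\tau)$, makes the final policy exactly feasible at a further loss of at most $\epsilon/\tau$.

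\section{Conclusion}
For compact families of transition laws, an injective sensor suffices for sample-efficient safe RL. Its conditioning enters only through the constant $\Lambda$, which is measured at a resolution independent of $H$ and $\epsilon$. Nonlinear systems with Gaussian sensor noise can therefore be controlled at a nearly parametric rate without recovering their latent dynamics.

The results have three limitations. The algorithm searches a net of models and is not computationally efficient. The constants can be very large when $\eta$ is small or the dimension is high. Finally, we do not claim that the power of $H$, or the exponent for $q>0$, is optimal.

\appendix
\section{Main Proofs}

\subsection{Proof of Theorem 1}
Let $M$ be the true model and $M^\circ$ its representative in $\mathcal N$. In every experiment and every model, $\int P^{\pi,e}\,dx\le G$. By (7),
\[
\int|P_M^{\pi,e}-P_{M^\circ}^{\pi,e}|\,dx\le\zeta_3\ \text{ for all }w,w',\qquad d(M,M^\circ)\le\zeta_3. \tag{13}
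\]

\textbf{Step 1: the surviving models fit the experiments.} Fix $e$ and $M''$, and write $D_j=D^{\pi_j,e}(M^\circ,M'')$. Let $f$ be the test function for this pair in round $j$. Then
\[
\mathbb E_{M^\circ}f-\mathbb E_{M''}f=D_j,\qquad |f|\le2G,\qquad \mathbb E_Mf^2\le GD_j .
\]
By (13), the conditional mean of the score $Z^e_j(M^\circ,M'')$ is at least
\[
D_j/2-\zeta_3\sqrt{D_j}\ge3D_j/8-2\zeta_3^2 .
\]
Let $X_j=\mathbb E_Mf-f$, with $f$ evaluated at the data. Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\big(\sum_{j\le t}(X_j-D_j/8)/(8G)\big)$ is a supermartingale. Apply the maximal inequality and a union bound over $e$ and $M''$. With probability at least $3/4$, for all $t,e,M''$,
\[
\sum_{j<t}Z_j^e(M^\circ,M'')\ge\frac14\sum_{j<t}D_j-2T\zeta_3^2-8G\log(4|\mathcal N||\mathcal E|)\ge\frac14\sum_{j<t}D_j-10T\zeta_3^2 .
\]
We work on this event. It gives $M^\circ\in\mathcal V_t$ for all $t$. If $M''\in\mathcal V_t$, antisymmetry bounds the left side by $10T\zeta_3^2$, so $\sum_{j<t}D_j\le80T\zeta_3^2$. Together with (13), this yields
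\[
\sum_{j<t}D^{\pi_j,e}(M,M'')\le162\,T\zeta_3^2\qquad(M''\in\mathcal V_t,\ e\in\mathcal E). \tag{14}
\]
If the algorithm stops within $T$ rounds, its output is within $\epsilon+\zeta_3\le2\epsilon$ of $M$. Suppose it does not. Then each $\mathcal V_t$ contains a model $M^t$ with
\[
\|P_M^{\pi_t}-P_{M^t}^{\pi_t}\|>\epsilon/2. \tag{15}
\]
We derive a contradiction. Let $\Delta_h^t$ and $\BL_h^t$ be the quantities of Section 4.3 for $M'=M^t$ and $W=W_2$. Note that $\rho^{W_2-1}\le\zeta_2$.

\textbf{Step 2: the Bellman loss is small on past experiments.} By Lemma 2(i), for all $v$ and $\mu$,
\begin{align*}
\Delta^t_h(v,\mu)\le{}&Q_2\avg_{u'\in\mathcal U_2}\int\big|vM_{h+1:h+W_2}(u',w')\one-\mu M^t_{h+1:h+W_2}(u',w')\one\big|\,dw'\\
&+\zeta_2(\|v\|+\|\mu\|). \tag{16}
\end{align*}
Fix $h$ and $u\in\mathcal U_1$. For $k\le h$, let $v^j_k(x,w)$ be the true unnormalized state at step $k$ when $\pi_j$ is followed through step $h-W_1$ and then $u$ is played. Define
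\[
\ell_{t,j}(w)=\int\BL_h^t\big(v_h^j(x,w)\big)\,dx .
\]
In the infimum defining $\BL^t_h$, take $\mu$ to be the unnormalized state of $M^t$ after the same history. In both models, the integral over $x$ of the norm of this state is at most $B^{W_1}$. So (16) gives
\[
\ell_{t,j}(w)\le\Lambda Q_2\avg_{u'}\int\omega_{t,j,u'}(w,w')\,dw'+3\Lambda B^{W_1}\zeta_2,
\]
where $\omega_{t,j,u'}$ is the function $\omega$ for the pair $(M,M^t)$, the policy $\pi_j$ and the experiment $(h,u,u')$. By Jensen's inequality, (14) and $Q_2\zeta_3=\zeta_2$,
\[
\sum_{j<t}\int\ell_{t,j}(w)^2\,dw\le CT(B^{W_1}\zeta_2)^2. \tag{17}
\]

\textbf{Step 3: the state is nearly of low rank once $w$ is fixed.} Let $A_0=I$ and
\[
A_k=M_{h-k+1}(I-\Pi)\cdots M_h(I-\Pi),\qquad 1\le k\le W_1 .
\]
These operators depend on $u$ and $w$, but not on $x$ or $j$, and $\|A_k\|\le\vartheta^k$. Repeated use of $v_k=v_k\Pi+v_{k-1}M_k(I-\Pi)$ gives
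\[
v_h^j=\sum_{k=0}^{W_1-1}v_{h-k}^j\Pi A_k+v^j_{h-W_1}A_{W_1}. \tag{18}
\]
Put $n=rW_1$, and let $g_j(x)\in\mathbb R^n$ have coordinates $v^j_{h-k}(S_i)$. The sum in (18) equals $\Phi(g_j(x))$, where $\Phi(g)=\sum_{k,i}g_{k,i}\lambda_iA_k$. The norm of the last term in (18) integrates over $x$ to at most $\vartheta^{W_1}$. Hence
\[
\Big|\ell_{t,j}(w)-\int\BL^t_h\big(\Phi(g_j(x))\big)\,dx\Big|\le\Lambda\vartheta^{W_1}.
\]
Moreover, $\BL_h^t(\Phi(g))\le\Lambda\sqrt n\|g\|_2$ and $\int\|g_j\|_2\,dx\le nB^{W_1}$.

Apply Lemma 4 of Appendix B to the seminorms $\BL^t_h\circ\Phi$, separately for each $w$. Integrate over $w$, and use Jensen's inequality and (17). This gives
\[
\frac1T\sum_t\int\ell_{t,t}(w)\,dw\le Cn^4\sqrt{\log(1+T)}\,\big(B^{W_1}T^{-1/2}+B^{W_1}\zeta_2+\vartheta^{W_1}\big).
\]
By the choice of parameters, each term in the last bracket is at most $C\zeta_1^{1+q+3\eta}$. Also $n$ and $\log(1+T)$ are at most $C\log(1/\zeta_1)$, because $H\le1/\zeta_1$. Therefore
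\[
\frac1T\sum_t\int\ell_{t,t}(w)\,dw\le C\zeta_1^{1+q+2\eta}\qquad\text{for every }h\text{ and }u. \tag{19}
\]

\textbf{Step 4: return to the policies $\pi_t$.} Let $v_h$ be the true unnormalized state under $\pi_t$. Apply Lemma 2(i) to its last $W_1$ steps. Since $\BL^t_h$ is a seminorm bounded by $\Lambda\|\cdot\|$,
\[
\int\BL_h^t(v_h)\,do_{1:h}\le Q_1\avg_{u\in\mathcal U_1}\int\ell_{t,t}(w)\,dw+\Lambda\zeta_1 .
\]
By (19) and $Q_1\le C\zeta_1^{-q-2\eta}$, the average of the right side over $t$ is at most $C\zeta_1$.

Experiments with $h=0$ do not depend on the policy. So (14) and (16) give
\[
\Delta_0^t(\lambda,\lambda)\le\zeta_2\sqrt{162T/(t-1)}+2\zeta_2\qquad(t\ge2).
\]
Also $\Delta^1_0(\lambda,\lambda)\le2$ and $1/T\le\zeta_2$. The average of $\Delta_0^t(\lambda,\lambda)$ over $t$ is thus at most $C\zeta_2$. Proposition 2 now yields
\[
\frac1T\sum_t\|P_M^{\pi_t}-P_{M^t}^{\pi_t}\|\le CH\zeta_1,
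\]
with $C$ independent of $\zeta_1$. For $C_1$ large enough this contradicts (15). \hfill$\square$

\subsection{Proof of Corollary 1}
Translation is continuous in $L^1(\mathbb R^d)$. So the translates of the noise density by vectors in the closed ball form a compact set. The set $\mathcal K$ of their mixtures is its closed convex hull, which is compact too. Moments of every order are bounded uniformly on $\mathcal K$.

Take $m(dz)\propto(1+|z|^2)^{-d}dz$. Then $\mathbb O_\theta(z\mid s)$ is a Gaussian density in $z-s$ multiplied by a fixed polynomial in $z$. The functions in Assumption 2(i), and their derivatives of each order, therefore decay faster than any power of $|z|$, uniformly over the class. For any $\nu\ge1$, use piecewise polynomial interpolation with mesh $2^{-l/\nu}$ on a centered cube of side $2^{l/\nu}$, and use zero outside it. This gives exponent $2d/\nu$, so $p$ can be arbitrarily small.

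The measures $\mathbb O_\theta(z\mid s)\kappa(ds)$ have uniformly small mass for large $|z|$. For $z$ in a closed ball they form a compact set, because $(\theta,z)\mapsto\mathbb O_\theta(z\mid\cdot)$ is continuous in the uniform norm. Hence Assumption 1 holds. The Fourier transform of a Gaussian has no zeros, so $\rho_*=0$.

In the first case $q=0$. In the second case, differentiate $\delta_sM_h(a,o)\phi$ in $a$ under the integral. Each derivative of the transition density is bounded by a multiple of one fixed Gaussian density. The integral of that density against $\mathbb O_\theta(z\mid\cdot)$ is bounded uniformly in $z$ and $\theta$. So derivatives of every order are bounded, and $q$ can be arbitrarily small. Theorem 2 applies. \hfill$\square$

\subsection{Proof of Theorem 3}
Sufficiency is the last statement of Theorem 2. For necessity we embed the combination lock of \cite{kal}. If $\rho_*=1$, there are $\kappa,\kappa'\in\mathcal K$, a sensor $\mathbb O$ and a set $E$ with
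\[
\kappa\mathbb O=\kappa'\mathbb O,\qquad \kappa(E)=1,\qquad \kappa'(E)=0.
\]
Fix a sequence $a^*=(a^*_2,\dots,a^*_{H-1})$. Draw $s_1$ from $\kappa$. For $2\le h<H$, draw $s_h$ from $\kappa$ if $s_{h-1}\in E$ and $a_h=a^*_h$, and from $\kappa'$ otherwise. Draw $s_H$ from $\kappa'$. The reward is $y_H=1\{s_{H-1}\in E\}$, and all other feedback is zero.

The readings are independent with law $\kappa\mathbb O$, and the reward is one exactly when $a^*$ is played. Until the learner plays $a^*$, it behaves as in the environment with zero reward. In that environment it tries at most $n$ sequences in $n$ episodes, and its output plays at most two sequences with probability at least $1/2$ each. Averaged over $a^*$, its success probability is at most $(n+2)/|\mathcal A|^{H-2}$. \hfill$\square$

\medskip\noindent\textbf{Remark.} Compactness cannot be dropped from Theorem 2. On the circle, the densities $1\pm\operatorname{sign}\cos(ks)$ are bounded and mutually singular. Their images under a Gaussian sensor merge as $k\to\infty$. With $k$ large, the same lock gives an exponential lower bound for the class of all densities bounded by $2$.

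\subsection{Proof of Theorem 4}
(i) We embed nonparametric classification, whose rate is classical \cite{yang}. Let $\nu=1/p$, $\mathcal S=\mathcal A=\{\pm1\}$ and $\mathcal Z=[0,1]$, and let $\mathcal K$ contain all laws on $\mathcal S$. The sensors are $1+s\,g(z)$. Here $g$ lies in a closed $\nu$-H\"older ball, $|g|\le1/2$, $\int g=0$, and $g$ equals a fixed nonzero smooth bump of mean zero on $[1/2,1]$. This family is compact and undercomplete, and it has exponent $p$.

Let $s_1$ be uniform, let the reward be $y_2=1\{a_2=s_1\}$, and fix everything except the first sensor. A policy whose mean second action is $\bar a(z_1)$ loses $\frac12\int(|g|-\bar ag)$ relative to the optimum.

On $[0,1/2]$, let $g$ consist of $k$ disjoint smooth bumps of mean zero, width $1/(2k)$ and height $ck^{-\nu}$, with independent random signs. Each has $L^1$ norm $b\asymp k^{-\nu-1}$. For any policy, the losses on one bump under its two signs add up to $b$. Flipping one sign changes the law of an episode by $O(k^{-2\nu-1})$ in Kullback--Leibler divergence. With at most $c'k^{2\nu+1}$ episodes, Pinsker's inequality shows that it changes the probability of any event by at most $1/10$.

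The expected loss on $[0,1/2]$ is then at least $0.45kb$, and this loss never exceeds $kb$. So it exceeds $kb/10$ with probability more than $1/4$. Taking $k\asymp\epsilon^{-1/\nu}$ proves the claim.

(ii) Work on $\mathbb R/2\pi\mathbb Z$ with the uniform reference measure, and put $k=H$. Fix $a^*=(a_2^*,\dots,a^*_{H-1})$. Let $s_1$ have density $1+k^{-1}\cos(ks_1)$. For $2\le h<H$, let the transition density be
\[
1+k^{-1}1\{a_h=a_h^*\}\cos(ks_{h-1})\cos(ks_h).
\]
Let $y_H\in\{\pm1\}$ have mean $\frac12\cos(ks_{H-1})$, and let the reward be $1\{y_H=1\}$. The last state and the other feedback symbols are uniform.

Expand the product of these $H$ factors and integrate against the sensor densities. A state that carries one cosine contributes a factor of size at most $e^{-k^2/2}$. A state that carries two contributes $\frac12+\frac12e^{-2k^2}\cos(2kz)$. Every term other than the constant term and the full product has a state that carries exactly one cosine. So, up to an additive error $(2^H+H)e^{-H^2/2}$, the observations have density
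\[
1+\gamma\,y_H\,1\{a_{2:H-1}=a^*\},\qquad\gamma=\tfrac12(2H)^{1-H}=8\epsilon .
\]
The error is $o(\gamma)$, and its sum over $2^H\gamma^{-2}=e^{O(H\log H)}$ episodes is $o(1)$.

What remains is a Bernoulli bandit with $2^{H-2}$ arms. The arm $a^*$ has mean $(1+\gamma)/2$ and the others have mean $1/2$. An $\epsilon$-optimal policy must play $a^*$ with probability more than $1/2$. Compare with the bandit whose means are all $1/2$. Each pull of $a^*$ contributes divergence at most $\gamma^2$. By Pinsker's inequality, the success probability after $n\le2^H\gamma^{-2}$ episodes, averaged over $a^*$, is at most
\[
2^{2-H}+\sqrt{n\gamma^22^{1-H}}+o(1).
\]
This forces $n\ge c\,2^H\epsilon^{-2}$. Since $\log(1/\epsilon)=O(H\log H)$, the factor $2^H$ exceeds every polynomial in $H$ and $\log(1/\epsilon)$. \hfill$\square$

\section{Technical Details}
\textbf{Proof of Lemma 2.} We prove (i). The proof of (ii) is the same with the product rules. Each factor $A$, viewed as a function of the interpolated variable, satisfies
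\[
\|A\|\le2B,\qquad \|A-I_lA\|\le2B2^{-l}.
\]
The factor $2$ allows for $I-\Pi$. Dummy steps are covered in (i), because the constant function $\int\delta_sM_1(a,o)\one\,do=1$ is an average of functions in the action class.

Put $d_0=I_0$ and $d_l=I_l-I_{l-1}$. Then $A=\sum_ld_lA$ and $\|d_lA\|\le6B2^{-l}$. The rule $d_l$ uses at most $2B2^{ql}$ nodes, with total weight at most $2B$. Expand the product of the $n$ factors, and keep the multi-indices with $|l|=l_1+\dots+l_n\le k$.

For $t\in(0,1/2]$ put $b=(1-2^{-t})^{-1}$, so that $\sum_l2^{-t|l|}=b^n$. At most $b^n2^{tk}$ multi-indices are kept. The resulting rule has at most $(2Bb)^n2^{(q+t)k}$ nodes and total weight at most $(2Bb)^n2^{tk}$. Its error is at most
\[
(6B)^n\sum_{|l|>k}2^{-|l|}\le(6Bb)^n2^{-(1-t)k}.
\]
Take the least $k$ for which this is at most $\zeta$, with $t$ chosen so that $(q+2t)/(1-t)\le q+\eta$. The number of nodes times the total weight is then at most $C_0^n\zeta^{-q-\eta}$, for a constant $C_0$ depending only on $B,q,\eta$. Use the larger of the constants from the two parts. \hfill$\square$

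\medskip\noindent\textbf{Lemma 4. (Potential inequality for seminorms)} For $t\in[T]$, let $N_t\le R_1\|\cdot\|_2$ be a seminorm on $\mathbb R^n$, and let $g_t$ be an $\mathbb R^n$-valued function with $\int\|g_t\|_2\le R_2$. Put $\ell_{t,j}=\int N_t(g_j)$. Then
\[
\Big(\sum_t\ell_{t,t}\Big)^2\le2n^5\log(1+T)\sum_t\Big(R_1^2R_2^2+\sum_{j<t}\ell_{t,j}^2\Big).
\]
\textit{Proof.} By scaling, assume $R_1=R_2=1$. For any seminorm $N$ on $\mathbb R^n$, an Auerbach basis of the quotient by its kernel gives vectors $y_1,\dots,y_n$ with
\[
\max_i|\langle y_i,g\rangle|\le N(g)\le\sum_i|\langle y_i,g\rangle|\qquad\text{for all }g.
\]
Apply this to $N_t$ to get vectors $y_{t,i}$, and to the seminorm $y\mapsto\int|\langle y,g_t\rangle|$ to get vectors $b_{t,k}$. All of them have Euclidean norm at most one, and
\[
\ell_{t,t}\le\sum_{i,k}|\langle y_{t,i},b_{t,k}\rangle|,\qquad|\langle y_{t,i},b_{j,k}\rangle|\le\ell_{t,j}.
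\]
Fix $i,k$ and let $\Sigma_t=I+\sum_{j<t}b_{j,k}b_{j,k}^\top$. Then $y_{t,i}^\top\Sigma_ty_{t,i}\le1+\sum_{j<t}\ell_{t,j}^2$. Since $x\le2\log(1+x)$ on $[0,1]$,
\[
\sum_tb_{t,k}^\top\Sigma_t^{-1}b_{t,k}\le2\log\det\Sigma_{T+1}\le2n\log(1+T).
\]
Apply the Cauchy--Schwarz inequality and sum over the $n^2$ pairs $(i,k)$. \hfill$\square$

\end{document}
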